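# Size-Independent Hamiltonian Simulation with Global Pulses and a Periodic Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally controlled qubit chain can be universal at every finite size and still need longer pulses as it grows. We ask which dynamics can be produced by one pulse that works at all large sizes. The controls are uniform $X$ and $Z$ fields, a tunable uniform nearest-neighbor Ising coupling, and one field with a fixed periodic profile, the mask. We prove that a chain simulates every finite-range Hamiltonian sharing the period of the mask if and only if the mask has no mirror symmetry. Evolution for time $t$ with local error $\varepsilon$ then takes pulse time $O(t(t/\varepsilon)^\eta)$ for every $\eta>0$. The pulse is independent of the system size, works on all input states, and uses no ancillas or encoding. The same bound holds on hypercubic lattices of any dimension when the unit cell has sides at least three and the mask distinguishes its sites. For mirror-asymmetric chains we also determine the infinite-volume dynamical Lie algebra. It omits simple two-body interactions, and one of these provably needs pulse time $\Omega(\log(1/\varepsilon))$.

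## I. Introduction

Global control is attractive because one waveform drives any number of atoms. Hu et al. [1] proved that an open Ising chain with uniform fields generates $\mathfrak{su}(2^N)$ exactly when an extra control breaks its reflection symmetry. They also found numerically that a pulse designed on a few atoms gives similar dynamics on fifty. Their theorem does not explain this transfer, since its proof isolates sites one at a time from the ends of the chain. For a scalable simulator, one needs to know which Hamiltonians can be engineered in the bulk at a cost independent of $N$.

Constructive schemes for global control locate their gates with a boundary, a prepared control unit, or an encoding in a larger array [2–7]. Their overhead grows with the number of simulated qubits. This includes the recent polynomial equivalence between the globally driven Ising model and the circuit model [6]. Work on hidden symmetries of qubit graphs [8] also concerns finite systems.

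The closest earlier result is negative. Kraus, Wolf, and Cirac [9] showed that translation-invariant nearest-neighbor interactions cannot generate all translation-invariant spin Hamiltonians on a ring, and Ref. [10] strengthened this. Ref. [9] left the characterization of the reachable spin Hamiltonians open.

Here we show that obstructions of this kind do not prevent simulation in the thermodynamic limit. With one suitable fixed mask, every periodic finite-range Hamiltonian can be simulated in almost linear time. This matches the scaling of high-order product formulas with fully local control [11]. For chains we also identify all exact obstructions, including a family that the trace invariants of Ref. [9] do not detect.

## II. Universal simulation in the thermodynamic limit

### A. Minimal requirement for bulk universality

On the qubit lattice $\mathbb Z^D$, consider

$$
H(t)=u_X(t)\sum_jX_j+u_Z(t)\sum_jZ_j+u_{ZZ}(t)\sum_{\langle i,j\rangle}Z_iZ_j+u_h(t)\sum_jh_jZ_j. \tag{1}
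$$

For $D=1$ this is the model of Ref. [1], with the last term as the symmetry-breaking control. A *pulse* is a piecewise constant choice of the four amplitudes in $[-1,1]$. The real mask $h$ is fixed and periodic, with a box-shaped unit cell of $q$ sites. For a chain, $q$ is the least period.

A Hamiltonian is *periodic* if it is invariant under translation by unit cells. Every translation-invariant Hamiltonian qualifies.

**Definition 1.** A pulse with propagator $U$ *$\varepsilon$-simulates* $H$ for time $t$ if, on every torus of $L^D$ cells with $L\ge L_0$,

$$
\|U^\dagger pU-e^{itH}p\,e^{-itH}\|\le\varepsilon
$$

for every single-site Pauli operator $p$. The array is *bulk universal* if such a pulse and $L_0$ exist for every periodic finite-range $H$ and all $t,\varepsilon>0$.

**Theorem 1 (Bulk universality).**

(a) For $D=1$, the array is bulk universal if and only if there is no integer $k$ with $h_{k-j}=h_j$ for all $j$.

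(b) For any $D$, the array is bulk universal if the unit cell has all sides at least three and $h$ takes distinct values on its sites.

In both universal cases, for every periodic finite-range $H$ and every $\eta>0$ there is a constant $K$ with the following property. For all $t\ge1$ and $0<\varepsilon<1$, some pulse $\varepsilon$-simulates $H$ for time $t$, with duration $T$ and threshold $L_0$ satisfying

$$
T\le K\,t\,(t/\varepsilon)^\eta,\qquad L_0\le K(t/\varepsilon)^\eta .
$$

By Lemma 1 below, an observable $O$ on $n$ sites then has error at most $3n\varepsilon\|O\|$ in every state. By the Lieb–Robinson bound, the pulse also works in an open array, at distances beyond $O(T+\log(1/\varepsilon))$ from the boundary.

The repeating masks $(0,1,2)$ and $(0,0,1,0,1,1)$ are bulk universal. The alternating mask $(0,1)$ is not. It meets the criterion of Ref. [1] on every open chain of even length $N$, yet there is a nearest-neighbor Hamiltonian whose simulation on those chains takes time $\Omega(N)$ (Appendix B).

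The mask is fixed before the target is chosen, so the range of $H$ may far exceed its period. Terms that meet one sublattice several times are the difficulty, because no control distinguishes those sites.

### B. The dynamical Lie algebra of the infinite chain

Regard each cell of a chain as one site of dimension $d=2^q$. A product operator $k=\bigotimes_xk_x$ can be wound around a ring of $n$ cells. At ring position $i$, multiply the factors $k_x$ with $x\equiv i\pmod n$. Write $w_n^+(k)$ if they are multiplied in increasing order of $x$, and $w_n^-(k)$ for decreasing order. Extend both maps linearly.

Let $\tau_x$ denote translation by $x$ cells. For $H=\sum_x\tau_x(k)$ with $k$ traceless, put

$$
\pi_n^\pm(H)=\sum_{x=0}^{n-1}w_n^\pm(\tau_xk).
$$

**Theorem 2 (Exact classification).** Consider the infinite chain with a periodic mask that has no mirror symmetry. A periodic finite-range $H$ has $iH$ in the Lie algebra generated by $i$ times the four controls if and only if

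$$
\pi_n^+(H)=\pi_n^-(H)\quad\text{and}\quad\operatorname{Tr}\pi_n^+(H)=0\qquad\text{for all }n\ge1. \tag{2}
$$

This is a finite test, since (2) is automatic once every term fits in $n$ consecutive cells. The interaction $\sum_jZ_jZ_{j+q}$ fails the trace condition. The interaction $\sum_jX_jZ_{j+q}$ fails the ordering condition, although its trace against every translation of a large ring vanishes.

Theorem 1 therefore reaches beyond the Lie algebra. Its dependence on the accuracy cannot be removed.

**Theorem 3 (Cost of accuracy).** On a chain as in Theorem 2, let $H=\sum_xZ_{qx}Z_{qx+q}$ and $t=\pi/3$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every pulse that $\varepsilon$-simulates $H$ for time $t$ has duration at least $c\log(1/\varepsilon)$.

## III. Discussion and Outlook

For periodic masks on a chain, reflection symmetry remains the only obstruction to universality, but it must be broken in the bulk. Once it is, a pulse can be designed without reference to the size of the device.

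We have used tunable nearest-neighbor couplings, as in the universality theorem of Ref. [1]. We do not treat always-on van der Waals interactions, and our constants are far from practical. We also leave open whether a mirror-symmetric array, including the array with no mask, can simulate every Hamiltonian that shares its symmetries. Finally, polylogarithmic overhead is achievable with local control [12] and is not excluded by Theorem 3.

## IV. Methods

### Proof ideas for the main theorem

We call each of the $q$ sublattices a *register*. The unknown contents of one register can select well-separated locations, and circuits can then run at those locations on the other registers. This step borrows marker constructions from symbolic dynamics [13], Barrington's commutator method [14], and fingerprints modulo primes [15]. Salo [16] used markers and commutators together for classical cellular automata.

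Markers fail when the register holds a periodic configuration, such as all zeros. They also need a register on which the target does not act. We handle the first problem by reading the register in $m$ incompatible bases, and the second by averaging commutators over Pauli strings. Both remedies leave errors of relative size about $1/m$.

The main point is that these errors are a few explicit circuits of the same form as the target. We can therefore apply the construction to them in turn. After $j$ rounds the error is about $m^{-j}$, while the cost remains a power of $m$ independent of $j$.

# Supplementary Material

## Appendix A: Notation and Preliminaries

A site is a pair $(x,A)$, with $x\in\mathbb Z^D$ a cell and $A$ a register. Distances use the sup norm, and $\Lambda_\rho$ is the box of cells $|x|\le\rho$. For a local operator $k$, called a density, write $[\![k]\!]=\sum_x\tau_xk$. Then

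$$
\big[[\![a]\!],[\![b]\!]\big]=\Big[\!\!\Big[\sum_x[a,\tau_xb]\Big]\!\!\Big].
$$

Identities between such formal sums hold on every torus large enough to contain the densities. Overall phases of propagators are ignored. Constants $K$ may change from line to line and never depend on $L$.

We use the following form of the Lieb–Robinson bound [17]. For a bounded, finite-range, possibly time-dependent interaction and any $\mu>0$, there are $K,v$ such that discarding all terms farther than $\ell$ from a single-site Pauli operator changes its time-$t$ evolution by at most $Ke^{vt-\mu\ell}$.

Write $\beta_t(O)=e^{itH}Oe^{-itH}$. Taking differences of successive truncations gives

$$
\beta_t(p)=\sum_\ell O_\ell,\qquad \sum_\ell|\operatorname{supp}O_\ell|\,\|O_\ell\|\le K(1+t)^D. \tag{A1}
$$

For automorphisms $\alpha,\beta$, let $\operatorname{dist}(\alpha,\beta)$ be the maximum of $\|\alpha(p)-\beta(p)\|$ over single-site Paulis. The next lemma is a standard swap argument (cf. [18]).

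**Lemma 1.** $\|\alpha(O)-\beta(O)\|\le3\,|\operatorname{supp}O|\operatorname{dist}(\alpha,\beta)\,\|O\|$.

*Proof.* Adjoin a copy of the support, and let $S$ swap the two copies. Each one-site swap equals $\frac12(I+XX+YY+ZZ)$, so its images under $\alpha\otimes\mathrm{id}$ and $\beta\otimes\mathrm{id}$ differ by at most $\frac32\operatorname{dist}(\alpha,\beta)$. Now use $O\otimes I=S(I\otimes O)S$. ∎

**Lemma 2.** $\operatorname{dist}(\alpha^n,\beta_{n\theta})\le Kn(1+n\theta)^D\operatorname{dist}(\alpha,\beta_\theta)$.

*Proof.* Expand $\alpha^n-\beta_\theta^n=\sum_i\alpha^i(\alpha-\beta_\theta)\beta_\theta^{n-1-i}$, and apply (A1) and Lemma 1 to each summand. ∎

## Appendix B: Bulk universality

**Proof sketch of Theorem 1.** Steps 1 and 2 build exact gate layers and define a cost. Steps 3 and 4 implement a circuit as a Hamiltonian term, given a free register. Step 5 removes that requirement and reduces the error recursively. Step 6 produces the pulse and proves necessity.

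Until the necessity argument, assume that the mask is mirror-asymmetric with $D=1$, or satisfies (b). Then $q\ge3$, because sequences of period one or two have a mirror symmetry.

### Step 1: Exact gate layers

A *layer* applies one fixed gate on all translates of a site, or of a pair $(0,A),(v,B)$ with $A\ne B$. We call $v$ its offset.

**Lemma 3.** Every layer is produced exactly by a pulse of duration $O(1+|v|)$.

*Proof.* Call a periodic set $S$ *addressable* if any one-qubit gate can be applied on all of $S$, and nowhere else, in bounded time. By a Vandermonde argument, the three one-body controls generate an independent $\mathfrak{su}(2)$ on each level set of $h$. The corresponding group is compact and connected, so the level sets are addressable [19].

Complements of addressable sets are addressable. If $S'$ is addressable and $Z_S=\prod_{j\in S}Z_j$ can be applied, then $S\cap S'$ is addressable, since

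$$
e^{i\theta\sum_{S'}X_j}\,Z_S\,e^{-i\theta\sum_{S'}X_j}\,Z_S=e^{2i\theta\sum_{S\cap S'}X_j}.
$$

For disjoint addressable $S,S'$, let $F,F'$ be the spin flips on them, and let $H_{ZZ}$ be the Ising term. The bonds joining $S$ to $S'$ sum to

$$
H_{SS'}=\tfrac14\big(H_{ZZ}-FH_{ZZ}F-F'H_{ZZ}F'+FF'H_{ZZ}FF'\big).
$$

The four summands commute, so $e^{i\theta H_{SS'}}$ can be applied exactly. At $\theta=\pi/2$ it is the product of $Z_j$ over sites meeting an odd number of these bonds. On a chain, the sites of $S$ with exactly one neighbor in $S'$ therefore form an addressable set.

We claim that every register is addressable. In case (b) the registers are the level sets. For a chain, refine the level sets by the operations above until the partition is stable, and let $\gamma(j)$ be the class of $j$. Within one class, either every site has both neighbors in a common class, or all sites have the same unordered pair of distinct neighboring classes. Hence there is a single function $\Phi$ with

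$$
\gamma(j\pm1)=\Phi\big(\gamma(j),\gamma(j\mp1)\big).
$$

If $\gamma(j-1)=\gamma(j+1)$ for some $j$, this recurrence makes $\gamma$, and thus $h$, symmetric about $j$. So the second alternative always holds. If $\gamma(j)=\gamma(j')$, it follows that $\gamma(j+n)=\gamma(j'\pm n)$ for all $n$, with one fixed sign. The minus sign is a mirror symmetry, so $j-j'$ is a period of $h$. The classes are therefore the registers.

The cell has sides at least three, so two registers are joined by at most one orbit of bonds. Thus $H_{SS'}$ and one-qubit gates give all layers along lattice bonds.

For distinct $A,B,C$, conjugating an $A,B$ layer of offset $v$ by a $B,C$ swap layer of offset $v'$ gives an $A,C$ layer of offset $v+v'$. Bonds inside the cell now give all layers of offset zero, including register permutations. Bonds between cells give the offsets $\pm e_i$ for all pairs of registers. Each further unit of offset costs bounded time. ∎

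### Step 2: Cost and commutators

An *atom of size $s$* is a Hamiltonian $G=V[\![p]\!]V^\dagger$, where $p$ is a single-site Pauli and $V$ consists of at most $s$ layers with offsets at most $s$. Its density is a Hermitian unitary of radius at most $s^2$, whose translates commute. By Lemma 3, $e^{i\theta G}$ is produced exactly in time $O(s^2)$.

A formal sum has *cost at most $s$* if it is a combination of at most $s$ atoms of size $s$, with complex coefficients of modulus at most $s$.

**Lemma 4.** The commutator of two sums of cost at most $s\ge2$ has cost at most $s^{c}$, where $c$ depends only on $D$.

*Proof.* Consider atoms $G,G'$. The density of $G'$ meets at most $n=(4s^2+1)^D$ terms of $G$, and these are commuting involutions. So $e^{i\theta G}G'e^{-i\theta G}$ is a trigonometric polynomial of degree at most $2n$. Its derivative at zero is a combination of $4n+1$ equally spaced values, with coefficients $O(n)$. Each value is an atom of size $3s+1$. Extend bilinearly. ∎

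### Step 3: Circuits controlled by a free register

Let $r$ be a large integer and $m=2^r$. In Steps 3–5, $\rho\le r^\kappa$ for a fixed $\kappa$. Bounds written $r^{O(1)}$ or $m^{o(1)}$ may depend on $\kappa$. **Exponents denoted $c$ or $c_0$ depend only on $D$.**

A *$(\rho,g)$-term* is an operator $p_*W$ supported in $\Lambda_\rho$, where:

- $p_*$ is a nonidentity Pauli at one site $*$;
- $W$ is a circuit of at most $g$ one- and two-qubit gates;
- each gate acts within a single register, and no gate touches $*$.

Every nonidentity Pauli string is such a term.

**Lemma 5 (after Barrington).** Let $\varphi$ be a function of finitely many bits of register $C$, computed in depth $\delta$ by NOT gates and two-input AND gates. Fix two sites in distinct registers other than $C$, and $U\in SU(4)$. The operation that applies $\tau_xU$ wherever $\tau_x\varphi=1$ is a product of $O(4^\delta)$ layers.

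*Proof.* For a single bit, this is a three-qubit gate on three distinct registers. Its translates are disjoint, so it takes $O(1)$ layers. For $\neg\varphi$, apply $U$ everywhere and $U^{-1}$ conditioned on $\varphi$. For $\varphi\wedge\varphi'$, write $U=U_1U_2U_1^{-1}U_2^{-1}$, which is always possible in $SU(4)$. Condition the factors $U_1^{\pm1}$ on $\varphi$ and $U_2^{\pm1}$ on $\varphi'$. ∎

The same recursion with $U=-I\in SU(2)$ gives a circuit of $O(4^\delta)$ gates for the local operator $(-1)^\varphi$. It stays within register $C$ and uses one further qubit in an arbitrary state.

Set $\ell=r^2(8\rho+2r+1)$. Read the bits of register $C$ in $x+\Lambda_\ell$ as an integer $N_x$. Let $\Pi$ project onto configurations with $N_0=N_x$ for some $0<|x|\le2\rho$.

**Lemma 6.** If $F$ is a $(\rho,2m^2)$-term that does not use register $C$, then $[\![F(I-\Pi)]\!]$ has cost at most $m^c$ for large $r$.

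*Proof.* Outside the range of $\Pi$, the product of the differences $N_0-N_x$ is nonzero and has $r^{O(1)}$ bits. The least prime $P$ not dividing it is therefore at most $r^{O(1)}$. Split $I-\Pi$ into $r^{O(1)}$ diagonal projectors $\mu$, according to $P$ and the residue of $N_0$ modulo $P$. Two nearby positions cannot have the same prime and residue, so

$$
\mu\,\tau_x(\mu)=0\qquad(0<|x|\le2\rho). \tag{B1}
$$

Residues can be computed by a binary tree of modular additions. Hence $\Pi$ and each $\mu$ have depth $(\log r)^{O(1)}$, and Lemma 5 uses $m^{o(1)}$ layers with offsets $r^{O(1)}$.

Write $F=p_*W$. Conjugating a Pauli $p'$ at $*$ by a $\mu$-controlled anticommuting Pauli gives $(I-2\mu)p'$. So $[\![\mu p']\!]$ is a combination of two atoms. In particular, $[\![\mu\sigma^\pm]\!]$ have cost $m^{o(1)}$, where $\sigma^\pm$ raise and lower $p_*$.

Let $V$ apply $W$ when $p_*=1$, so that $V\sigma^+V^\dagger=\sigma^+W$. Up to a phase, $V$ is a circuit of $O(m^2)$ gates in $SU(4)$ inside $\Lambda_\rho$. We can make each gate join two distinct registers other than $C$, by routing any gate within one register through swaps with a second register.

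Apply every gate of $V$ conditioned on $\mu$, using Lemma 5. By (B1), the active copies of $\Lambda_\rho$ are disjoint. The resulting product of layers therefore conjugates $[\![\mu\sigma^+]\!]$ to $[\![\mu\sigma^+W]\!]$. Finally,

$$
\big[[\![\mu\sigma^+W]\!],[\![\mu\sigma^-]\!]\big]=[\![\mu F]\!].
$$

Indeed, offsets $0<|x|\le2\rho$ contribute zero by (B1), and terms at larger offsets commute. Apply Lemma 4 and sum over $\mu$. ∎

### Step 4: Reading the register in many bases

**Lemma 7.** For large $r$ there are an operator $0\le\bar\Pi\le I$ and a circuit $R$ on register $C$, both of radius $r^{O(1)}$, with these properties. The circuit has $m^{1+o(1)}$ gates,

$$
\Big\|\bar\Pi-\frac{I-R}{2m}\Big\|\le2^{-r^2/3}, \tag{B2}
$$

and Lemma 6 holds with $\bar\Pi$ in place of $\Pi$.

*Proof.* The product of controlled-$Z$ gates on all pairs $(x,C),(x+v,C)$ takes four layers. To see this, start from the phase $(-1)^{\sum_xz_{x,C}z_{x+v,A}}$. Conjugate it by the CNOT layer $z_{x,A}\mapsto z_{x,A}+z_{x,C}$, and cancel the original phase.

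After Hadamard conjugation, each $f\subseteq\{1,\dots,r\}$ thus gives an automorphism $\alpha_f$ made of $O(r)$ layers. It acts only on register $C$, with

$$
\alpha_f(X_y)=X_y,\qquad \alpha_f(Z_y)=Z_y\prod_{v\in f}X_{y+ve_1}X_{y-ve_1}.
$$

These automorphisms form a group $\mathbb Z_2^r$. Put

$$
\Pi_f=\alpha_f(\Pi),\qquad\bar\Pi=\frac1m\sum_f\Pi_f,\qquad R=\prod_f(I-2\Pi_f),
$$

with the product in any fixed order. Conjugating Lemma 6 and averaging gives the cost bound. The remark after Lemma 5 gives the gate count for $R$.

It remains to show that the $\Pi_f$ are almost orthogonal. Let $\Pi^{x}=\prod_{y\in\Lambda_\ell}(I+Z_yZ_{y+x})/2$. Since $\Pi$ projects onto the union of these diagonal events,

$$
\|\Pi\,\Pi_f\|\le\sum_{0<|x|,|x'|\le2\rho}\|\Pi^{x}\alpha_f(\Pi^{x'})\|.
$$

Let $f\ne\emptyset$ and $S'=\alpha_f(Z_0Z_{x'})$. The sites flipped by $S'$ are described by the Laurent polynomial $(1+z^{x'})\sum_{v\in f}(z_1^v+z_1^{-v})$ over $\mathbb F_2$, which is nonzero. Choose a flipped site $y$ maximizing $y\cdot x$. Then $S=Z_yZ_{y+x}$ anticommutes with $S'$, so

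$$
\Big\|\frac{I+S}2\,\frac{I+S'}2\Big\|=2^{-1/2}.
$$

This pair lies in $\Lambda_{4\rho+r}$, and $r^2$ disjoint translates of it fit in $\Lambda_\ell$. The translates of $S$ stabilize the range of $\Pi^x$, and those of $S'$ stabilize the range of $\alpha_f(\Pi^{x'})$. Using the group property, we obtain

$$
\|\Pi_f\Pi_{f'}\|\le r^{O(1)}2^{-r^2/2}\qquad(f\ne f').
$$

Multiplying the reflections one at a time shows that $\|R-I+2\sum_f\Pi_f\|\le4\sum_{f<f'}\|\Pi_f\Pi_{f'}\|$. This gives (B2). ∎

### Step 5: Reduction of an arbitrary term

**Lemma 8.** Let $Q$ be a uniformly random Pauli string on $r$ sites of one register, identity letters included. For $x\ne0$, $\mathbb E[Q\,\tau_xQ]$ equals $2^{-r}$ times a product of $r$ swaps.

*Proof.* Order the sites $y$ by decreasing $y\cdot x$. Then $Q\,\tau_xQ$ is the ordered product of the operators $Q_y\otimes Q_y$ on the pairs $(y,y+x)$. These factors are independent, and each has mean $\frac12\mathrm{SWAP}$. ∎

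**Proposition 1.** For large $r$, every $(\rho,g)$-term $F$ with $g\le m^2$ satisfies

$$
[\![F]\!]=H_F+\frac1m\sum_{i=1}^{r^{O(1)}}a_i[\![F'_i]\!]+[\![e]\!].
$$

Here $H_F$ has cost at most $m^c$, $|a_i|\le1$, and each $F'_i$ is an $(r^{O(1)},g+m^{3/2})$-term. The density $e$ has radius $r^{O(1)}$ and norm at most $2^{-r^2/4}$.

*Proof.* Let $A$ be the register containing $*$, and choose two other registers $B,C$. Write $F=p_*W'W_C$, where $W_C$ collects the gates in register $C$. Choose Paulis $p_1,p_2$ at $*$ with $[p_1,p_2]=2ip_*$.

In register $A$, place a random string $Q$ on the cells $(\rho+1)e_1,\dots,(\rho+r)e_1$. Let $\bullet$ be the site of $A$ in cell $(\rho+r+1)e_1$. Define

$$
F_1=p_1W'\,QZ_\bullet,\qquad F_2=p_2W_C\,QZ_\bullet .
$$

Then $F_1$ does not use $C$, and $F_2$ does not use $B$. Apply Lemma 7 in those two registers, with radius $\rho+r+1$, and set

$$
H_F=\frac1{2i}\,\mathbb E_Q\Big[[\![F_1(I-\bar\Pi_C)]\!],\,[\![F_2(I-\bar\Pi_B)]\!]\Big].
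$$

There are $m^2$ strings $Q$, so Lemma 4 bounds the cost by $m^c$.

Replace each $I-\bar\Pi$ by $(1-\frac1{2m})I+\frac1{2m}R$. By (B2), the change is an admissible $[\![e]\!]$. Expand the commutator over the $r^{O(1)}$ offsets $x$ at which the densities overlap.

*Offset zero.* The factors $QZ_\bullet$ cancel. The part with no $R$ is $(1-\frac1{2m})^2F$. Every other product has coefficient $O(1/m)$. Each is a term, with $*$ untouched, because $R_B$ and $R_C$ avoid register $A$.

*Nonzero offsets.* The string $Q$ commutes with the other factors of its own density. In each product we can therefore bring $Q$ and $\tau_xQ$ together. Lemma 8, or its adjoint, replaces them by $1/m$ times a circuit of swaps within $A$. The site $\bullet$ is lexicographically last among the sites used in $A$. So the later of $\bullet$ and $\bullet+x$ carries one $Z$ and is touched by nothing else. The product is again a term.

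In all cases the number of gates is at most $g+m^{1+o(1)}$. Splitting coefficients into boundedly many parts gives $|a_i|\le1$. ∎

### Step 6: Closure and conclusion

**Sufficiency.** Fix an even integer $j$. Expand the density of $H$ in Pauli strings and discard its scalar part. Apply Proposition 1 to these strings, then to all resulting terms, for $j+1$ rounds.

Radii and numbers of terms remain $r^{O(1)}$, and gate counts stay below $m^2$ for large $r$. The costs from different rounds add. Taking Hermitian parts, we obtain

$$
H=H'+[\![e]\!],\qquad \operatorname{cost}(H')\le s:=m^{c_0},\qquad\|e\|\le m^{-j}. \tag{B3}
$$

The coefficients of $H'$ are real, $e$ has radius $r^{O(1)}$, and $c_0\ge1$ is independent of $j$. From now on $K$ may depend on $j$. Identity (B3) and the descriptions of the atoms hold on all tori with $L\ge Ks^2$.

Suzuki's formula [20] gives a product $S(\theta)$ of at most $5^js$ exponentials of atoms that agrees with $e^{-i\theta H'}$ through order $j$. Its angles are linear in $\theta$ and at most $s|\theta|$. It is produced exactly by a pulse of duration $Ks^3$.

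Each atom has commuting terms. So only terms within distance $Ks^3$ of a Pauli $p$ affect $S(\theta)^\dagger pS(\theta)$, and their total weighted norm is at most $Ks^{3D+2}$. The derivative of order $j+1$ is thus bounded by $Ks^{(3D+2)(j+1)}$. The same bound holds for the evolution under $H'$, by expanding $\operatorname{ad}_{H'}^{\,j+1}(p)$.

Let $\alpha$ be conjugation by $S(\theta)^\dagger$, with $\theta\le1$. Taylor's theorem, followed by Duhamel's formula and (A1) for the perturbation $[\![e]\!]$, gives

$$
\operatorname{dist}(\alpha,\beta_\theta)\le K(s^{3D+2}\theta)^{j+1}+K\theta\,m^{1-j}.
$$

Take $n=\lceil ts^{6D+5}\rceil$ steps of length $\theta=t/n$. By Lemma 2,

$$
\operatorname{dist}(\alpha^n,\beta_t)\le Kt^{D+1}m^{1-j},\qquad T\le Kt\,m^{c_0(6D+8)}.
$$

Choose $m$ to be the least sufficiently large power of two that makes the error at most $\varepsilon$. Then $m\le K(t^{D+1}/\varepsilon)^{1/(j-1)}$. Since $c_0$ is independent of $j$, large $j$ gives the stated bounds on $T$ and $L_0$. Times $t<1$ are covered by rescaling $H$.

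**Necessity.** If $h_{k-j}=h_j$, every pulse commutes with the reflection $j\mapsto k-j$ of the ring. This reflection reverses the sign of

$$
H=\sum_j(X_jZ_{j+1}-Z_jX_{j+1}).
$$

Applying Definition 1 to $Z_0$ and to its mirror image gives $\|\beta_t(Z_0)-\beta_{-t}(Z_0)\|\le2\varepsilon$. The left side is $2t\|[H,Z_0]\|+O(t^2)$, uniformly in $L$, and $[H,Z_0]\ne0$. This is impossible for a small fixed $t$ and small enough $\varepsilon$. Theorem 1 follows. ∎

On an open chain of $N$ sites, choose the mirror and the test site within $O(1)$ of the center. For $T$ below a small constant times $N$, the Lieb–Robinson bound makes the ends negligible, and the same contradiction arises. This proves the $\Omega(N)$ bound stated in Section II A.

## Appendix C: Classification of the Lie algebra

Let $\mathfrak g$ be the complex Lie algebra of sums $[\![k]\!]$ with $k$ traceless. Let $\mathfrak g_0$ be the subalgebra generated by the controls, and $\mathfrak e$ the subspace defined by (2). It suffices to prove $\mathfrak g_0=\mathfrak e$, since $\mathfrak g_0$ is the complexification of the real algebra in Theorem 2.

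### Step 1: The conditions are necessary

**Lemma 9.** The maps $\pi_n^\pm$ are Lie homomorphisms.

*Proof.* For product operators $a,b$, put $f(x)=w_n^+(a\,\tau_xb)$. Comparing the order of factors at each ring position gives $w_n^+(\tau_xb\;a)=f(x-n)$. For large positive $x$, $f(x)=w_n^+(a)w_n^+(\tau_xb)$. For large negative $x$ the order is reversed. The sum over $x$ therefore telescopes:

$$
w_n^+\Big(\sum_x[a,\tau_xb]\Big)=\sum_x\big(f(x)-f(x-n)\big)=\big[w_n^+(a),\pi_n^+[\![b]\!]\big].
$$

Sum over $n$ consecutive translates of $a$. The proof for $\pi_n^-$ is the mirror image. ∎

Thus $\mathfrak e$ is a Lie algebra. Each control term has at most one site in each register, so the controls satisfy (2). Hence $\mathfrak g_0\subseteq\mathfrak e$.

### Step 2: Available operations

If $G\in\mathfrak g_0$ has commuting local terms, each element of $\mathfrak g$ lies in a finite-dimensional $\operatorname{ad}_G$-invariant space. Conjugation by $e^{i\theta G}$ therefore preserves $\mathfrak g_0$.

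The proof of Lemma 3 now shows that $\mathfrak g_0$ contains all one-site terms and all two-site terms joining distinct registers. These generate $\mathfrak g_0$. So $\mathfrak g_0$ is invariant under uniform $SU(d)$ conjugation of the cells, and under shifting one register relative to the others.

Let $M$ be the $d\times d$ matrices and $\mathsf V$ the traceless ones. Let $\mathcal N\subset\mathsf V\otimes\mathsf V$ be the kernel of $a\otimes e\mapsto([a,e],\operatorname{Tr}ae)$. A *letter* is a nonidentity Pauli string on one cell, up to phase.

**Lemma 10.** The $SU(d)$ conjugates of $a\otimes e$, for distinct commuting letters $a,e$, span $\mathcal N$.

*Proof.* Let a bilinear form $\mathcal B$ on $\mathsf V$ vanish on these conjugates. It then vanishes on every pair of commuting, trace-orthogonal, traceless Hermitian involutions.

Fix an orthonormal basis and a traceless diagonal sign matrix $v$. The traceless sign matrices orthogonal to $v$ span its orthogonal complement among traceless diagonal matrices. So on the diagonal matrices $\mathcal B(v,\cdot)=\lambda_v\operatorname{Tr}(v\,\cdot)$, and likewise in the other argument. Thus $\lambda_v=\lambda_{v'}$ whenever $\operatorname{Tr}vv'\ne0$.

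Exchanging two opposite entries of $v$ gives $\operatorname{Tr}vv'=d-4\ne0$, so $\lambda_v$ is a constant $\lambda$ in this basis. Rotating two basis vectors fixes some such $v$. Hence $\lambda$ is also independent of the basis.

The form $\mathcal B-\lambda\operatorname{Tr}$ therefore vanishes on pairs diagonal in an orthonormal basis. Since $SU(d)$ is Zariski dense in $SL(d)$, it vanishes on simultaneously diagonalizable pairs. These are dense among commuting pairs [21].

Extend the form to $M$ by zero on the identity. A bilinear form on $M$ that vanishes on commuting pairs is a linear function of the commutator [22]. So $\mathcal B$ vanishes on $\mathcal N$. ∎

### Step 3: Induction on the length

Filter $\mathfrak g$ by the number of consecutive cells that a term spans. Leading parts of length $n+1$ lie in $\mathsf V\otimes M^{\otimes(n-1)}\otimes\mathsf V$. Let $\mathcal G_{n+1}$ be the space of leading parts of elements of $\mathfrak g_0$ of length at most $n+1$. Let $\mathcal K_{n+1}$ be the kernel of

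$$
a\otimes u\otimes e\;\longmapsto\;\big(\operatorname{cyc}([a,e]\otimes u),\ \operatorname{Tr}(ae)\operatorname{Tr}u\big),
$$

where $\operatorname{cyc}$ sums over the $n$ rotations. By (2), leading parts of elements of $\mathfrak e$ lie in $\mathcal K_{n+1}$.

We prove $\mathcal K_{n+1}\subseteq\mathcal G_{n+1}$ by induction on $n\ge1$. All elements of length one lie in $\mathfrak g_0$. By subtracting leading parts, the induction hypothesis thus implies that every element of $\mathfrak e$ of length at most $n$ lies in $\mathfrak g_0$.

**Gluing.** Suppose that $a,b$ are distinct commuting letters, and so are $c,e$. By induction, words $a\otimes u\otimes b$ and $c\otimes u'\otimes e$ of length at most $n$ are leading parts of elements of $\mathfrak g_0$. If their lengths sum to $n+2$, their commutator gives

$$
a\otimes u\otimes[b,c]\otimes u'\otimes e+c\otimes u'\otimes[a,e]\otimes u\otimes b\;\in\;\mathcal G_{n+1}. \tag{C1}
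$$

Identify letters with nonzero vectors of $\mathbb F_2^{2q}$, with commutation form $\omega$. To make $[b,c]$ a nonzero multiple of a given letter $s$, take $c=b+s$ and solve

$$
\omega(b,s)=1,\qquad\omega(b,a)=0,\qquad\omega(b,e)=\omega(s,e). \tag{C2}
$$

If this system is consistent, it has at least $2^{2q-3}\ge8$ solutions. We can then also arrange $b\ne a$ and $c\ne e$.

**Distinct commuting ends.** Let $a\ne e$ commute, and let $u$ be a Pauli word. If $u$ has a letter $s\notin\{a,e,a+e\}$, then (C2) is consistent, and (C1) gives $a\otimes u\otimes e\in\mathcal G_{n+1}$.

Otherwise a cell Clifford makes $a=Z_A$ and $e=Z_B$. The word becomes a $Z$-string $k$ on these two registers, described by polynomials $f,g\in\mathbb F_2[z]$ with $f(0)=1$ and $\deg f<n$. CNOT layers of arbitrary offset perform Euclid's algorithm on $(f,g)$. They carry $k$ to the string $k_0$ on register $A$ described by $\gcd(f,g)$, which has length at most $n$.

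Shifts of register $B$ fix $[\![k_0]\!]$. A uniform cell conjugation changes it by an element of $\mathfrak e$ of length at most $n$, because $k_0$ is diagonal and such conjugation commutes with winding. That element lies in $\mathfrak g_0$. These two kinds of automorphism therefore fix the class of $[\![k_0]\!]$ in $\mathfrak g/\mathfrak g_0$, and they generate the CNOT layers. So $[\![k]\!]-[\![k_0]\!]\in\mathfrak g_0$, and again $a\otimes u\otimes e\in\mathcal G_{n+1}$.

By Lemma 10, any functional $\psi$ annihilating $\mathcal G_{n+1}$ now has the form

$$
\psi(a\otimes u\otimes e)=\phi([a,e]\otimes u)+\operatorname{Tr}(ae)\,\chi(u).
$$

**Equal ends.** If a Pauli word $u$ has a letter $s$, choose a letter $a=e\ne s$ commuting with $s$. Then (C2) is consistent, and (C1) gives $\chi(u)=0$. So $\chi$ is a multiple of the trace.

**Anticommuting ends.** Given letters $s,w$, choose anticommuting $a,e\ne s$ with $a+e=w$. If $s\ne w$, the conditions (C2) are independent. If $s=w$, the first follows from the other two. In either case (C1) gives

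$$
\phi(w\otimes u\otimes s\otimes u')=\phi(s\otimes u'\otimes w\otimes u).
$$

We can therefore extend $\phi$ to all nonidentity Pauli words of length $n$, by rotating any letter to the front. The extension is rotation invariant, so $\psi$ annihilates $\mathcal K_{n+1}$. This completes the induction and proves Theorem 2. ∎

## Appendix D: Lower bound on the pulse duration

We make the trace obstruction of Ref. [9] quantitative, on a ring whose size is set by the pulse.

Suppose a pulse of duration $T$ $\varepsilon$-simulates the evolution in Theorem 3. Choose a prime $L$ between $K_0(T+1)$ and $2K_0(T+1)$. For $K_0$ large, the Lieb–Robinson bound transfers the simulation from large rings to the ring of $L$ cells, with error at most $\varepsilon'=\varepsilon+d^{-3L}$.

On this ring, let $U$ be the pulse propagator and $V=e^{-itH}$. By Lemma 1, $UV^\dagger$ commutes with every Pauli string up to $3qL\varepsilon'$. Averaging over Pauli conjugations gives a phase $\zeta$ with

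$$
\|U-\zeta V\|\le6qL\varepsilon'. \tag{D1}
$$

Let $\mathsf T$ be translation by one cell. Its eigenspaces with eigenvalues $1$ and $e^{2\pi i/L}$ have dimensions

$$
d_0=\frac{d^L+(L-1)d}{L},\qquad d_1=\frac{d^L-d}{L}.
$$

For a unitary $W$ commuting with $\mathsf T$, let $W_0,W_1$ be its restrictions to these spaces, and put

$$
\Delta(W)=(\det W_0)^{d_1}(\det W_1)^{-d_0}.
$$

This quantity is unchanged by an overall phase.

Every control term has exactly one Pauli in some register, so its trace against each power of $\mathsf T$ vanishes. Hence $\Delta(U)=1$.

For the target, $\operatorname{Tr}H=0$ and $\operatorname{Tr}(\mathsf T^kH)=Ld$ for $0<k<L$. Its traces on the two eigenspaces are therefore $(L-1)d$ and $-d$. Since $d_0+(L-1)d_1=d^L$,

$$
\Delta(V)=e^{-itd^{L+1}}.
$$

With $t=\pi/3$ and $d$ a power of two, this is a primitive cube root of unity.

On $n\times n$ unitaries the determinant is $n$-Lipschitz in operator norm. So (D1) gives

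$$
\sqrt3=|\Delta(U)-\Delta(V)|\le12\,qL\,d^{2L}\big(\varepsilon+d^{-3L}\big).
$$

For $K_0$ large this forces $\varepsilon\ge d^{-3L}\ge d^{-6K_0(T+1)}$, which proves Theorem 3. ∎
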